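\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\cls}{\mathcal{P}}
\newcommand{\tick}{\Sigma_{\mathit{tick}}}
\newcommand{\start}{\mathord{\triangleright}}

\title[Task solvability under partial synchrony]{Task solvability under
partial synchrony is $\Sigma^1_1$-complete for $N/2+1\le t\le N-2$ crashes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Partial synchrony, failure detectors, tasks, undecidability, and
limits of verification}

\begin{document}

\begin{abstract}
Partial synchrony is the timing model behind failure detectors and many
consensus protocols. Some algorithms for this model have been verified for all
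time bounds, by reducing liveness to safety and finding inductive invariants.
We ask whether every problem that is solvable under partial synchrony has a
solution that can be verified at all.

We study finite one-shot tasks for $N$ deterministic processes, of which at
most $t$ crash, and which measure time only by counting their own steps.
Our main result holds for $N/2+1\le t\le N-2$: up to uniform Turing reductions
in both directions, the solution sets of finite tasks are exactly the $\Pi^0_2$
classes. In this range, solvability is therefore $\Sigma^1_1$-complete, and
solvability by a computable protocol is $\Sigma^0_3$-complete. Already for six
processes and four crashes, some finite task is solvable, but not by any
computable protocol. In the same range, for every sound and effective proof
system, some task has a correct program but no provably correct one. Moreover,
the time to decide after the global stabilization time can be forced to exceed
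any given computable function of that time.

Finally, we show that solvability is decidable exactly when $t<N/2$ or
$t=N-1$. In the boundary cases $t=N/2$ and $t=(N+1)/2$, with $t\le N-2$, we prove
undecidability but do not determine the exact complexity.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fault-tolerant algorithms often assume that message delays are eventually
bounded by some $\Delta$, and relative process speeds by some $\Phi$. This
assumption is called partial synchrony~\cite{DLS88}. It allows processes to
implement an eventually perfect failure detector, however many of them
crash~\cite{CT96}.

Tran, Konnov, and Widder~\cite{TKW23} verified this failure detector for all
numbers of processes and all $\Delta$ and $\Phi$. They reduce the system to two
processes, replace liveness by a bound that depends on $\Delta$ and $\Phi$, and
prove the resulting safety properties with inductive invariants. They conjecture
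that other partially synchronous algorithms can be treated likewise, and they
leave an arbitrary global stabilization time (GST) for future work.

No method can verify every algorithm, since an algorithm may contain an arbitrary
computation. However, a designer is given a problem and is free to choose the
algorithm. So the relevant question is whether every solvable problem has
\emph{some} verifiable solution. The simplest problems are \emph{tasks}: every
process has one input and produces one output, and a finite table lists the
allowed combinations. In wait-free shared memory, the answer for tasks is
positive. Although solvability is undecidable~\cite{GK99,HR97}, a solvable task
has a solution with a bounded number of rounds~\cite{HS99}, and such a solution
can be checked exhaustively.

We show that the answer is negative under partial synchrony when a majority of
the processes may crash. A finite table can then force every solution to carry
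out a prescribed infinite computation.

\subsection*{Contributions}
We consider $N$ deterministic processes without access to a global clock, of
which at most $t$ crash. The results hold both for unknown bounds, and for known
bounds after an unknown GST. Items (1)--(4) assume $N/2+1\le t\le N-2$.
\begin{enumerate}
\item We determine the solution sets of finite tasks. Up to uniform Turing
reductions in both directions, they are exactly the $\Pi^0_2$ classes.

\item We deduce that solvability is $\Sigma^1_1$-complete, and that solvability by
a computable protocol is $\Sigma^0_3$-complete. Some solvable task has no
computable solution. To our knowledge, no finite task with this property was
known in a standard model of distributed computing.

\item We show that every sound and effective proof system fails on all programs
for some task that does have a correct program. This applies to any method based
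on machine-checked invariants and cutoffs.

\item We show that liveness cannot always be replaced by a deadline of the form
$\mathrm{GST}+g(\Delta,\Phi)$, whichever algorithm is chosen. For every computable
$f$, some task with a correct program forces decisions later than
$f(\mathrm{GST})$, even if $\Delta=\Phi=1$ is known to hold after GST.

\item For all $0\le t<N$, we prove that solvability is decidable if and only if
$t<N/2$ or $t=N-1$.
\end{enumerate}
Our tasks are built for these proofs. They show that the methodology
of~\cite{TKW23} cannot be complete, and they say nothing against its use on
particular protocols.

\subsection*{Structure}
Section~\ref{sec:challenges} explains the difficulties, and
Section~\ref{sec:model} defines the model. The results are stated in
Section~\ref{sec:results}. Section~\ref{sec:forecasts} introduces our two tools.
In Section~\ref{sec:encoding}, we encode a computation as a task, and in
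Section~\ref{sec:extraction}, we extract the computation from an arbitrary
solution. Section~\ref{sec:proofs} completes the main proofs, and
Section~\ref{sec:frontier} treats the other values of $t$. Related work is
discussed in Section~\ref{sec:related}.

\section{Challenges in Encoding Computations as Tasks}\label{sec:challenges}

A reduction to task solvability has to overcome the following problems.
\begin{enumerate}
\item There are finitely many inputs, and every process outputs once. Hence, all
unbounded structure must come from the schedule.
\item A protocol may idle, or undo what it has done. Only the obligation to
terminate can force it to make progress.
\item A task constrains outputs. It cannot inspect local states, and it does not
know who communicated with whom.
\item The task must be solvable in all runs, including those that do not follow
the schedule that the reduction has in mind.
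\end{enumerate}

For (3), we replace the local states of $N-t$ processes by their
\emph{forecast}: the outputs that they would produce if they were cut off from
the others now. Disjoint sets can be cut off together, so their forecasts must be
compatible.

For (1) and (2), we design a \emph{race} of two runners. One runner has markers at
$0,4,8,\dots$, and the other at $2,6,10,\dots$. If a runner stalls at a marker,
the other one has to go past the next marker before it may output. The scheduler
stalls it exactly there, and the roles are exchanged. In this way, every solution
is driven through infinitely many stages.

Two disjoint groups of processes run two races. The second race enumerates the
cells of a tape. The first race can advance only by running a cellular automaton
on this tape. The forecasts of sets that meet both groups must display
overlapping pieces of its space-time diagram. For (4), we make sure that the
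races stop as soon as the groups exchange messages, at which point these pieces
can be output consistently.

\section{Model of Computation}\label{sec:model}

\subsection{Executions and protocols}
The processes are $1,\dots,N$, and at most $t<N$ of them crash. We put $q=N-t$ and
call a set of exactly $q$ processes a \emph{quorum}.

Process $p$ with input $x_p$ starts with the \emph{view} $(p,x_p)$. In a
\emph{step}, $p$ receives a possibly empty set of messages that are in transit to
it. It forms a new view, which consists of the old view and these messages, and
sends the new view to all processes, including itself. (In~\cite{TKW23}, sending
and receiving are separate steps.) An \emph{execution} is an input vector together
with a finite or infinite sequence of steps. The views that occur in executions
form a decidable set.

A \emph{protocol} with output set $O$ is a map $D$ from views to $O\cup\{\bot\}$.
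The \emph{output} of $p$ is the first value other than $\bot$ that $D$ takes on the
views formed in the steps of $p$. A \emph{program} is a computable protocol. Every
deterministic algorithm induces a protocol, because a view determines the local
state. If the steps of the algorithm are computable, it induces a program. So we
describe algorithms in the usual way, with variables and messages.

\subsection{Time constraints}
A \emph{run} is an infinite execution whose steps carry nondecreasing times
$1,2,\dots$, with at most one step per process and time. In addition, at most $t$
\emph{faulty} processes have a crash time, from which on they take no steps. The
others are \emph{correct}. For positive integers $\Delta,\Phi,\Gamma$, a
\emph{$(\Delta,\Phi,\Gamma)$-run} satisfies the following constraints, in which
$\Gamma$ is the GST.
\begin{enumerate}[label=(TC\arabic*),leftmargin=1.4cm]
\item\label{TC1} If a message is sent at time $\tau$, and $p$ takes a step at a
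time at least $\max(\tau,\Gamma)+\Delta$, then $p$ has received the message by the
end of that step.
\item\label{TC2} If $\tau\ge\Gamma$ and $p$ has not crashed by time $\tau+\Phi$,
then $p$ takes a step in $[\tau,\tau+\Phi]$.
\end{enumerate}
We fix any one of the three usual models~\cite{DLS88,CT96}. Its runs are the
$(\Delta,\Phi,\Gamma)$-runs with (i)~$\Gamma=1$ and arbitrary $\Delta,\Phi$, or
(ii)~fixed $\Delta,\Phi$ and arbitrary $\Gamma$, or (iii)~arbitrary
$\Delta,\Phi,\Gamma$. Each model contains all $(1,1,\Gamma)$-runs, since these are
also $(\Gamma,\Gamma,1)$-runs. Our lower bounds use only $(1,1,\Gamma)$-runs, and our
algorithms work in model (iii). Every finite execution is a prefix of a
$(1,1,\Gamma)$-run without crashes.

Our algorithms use the time constraints only through the following results.

\begin{fact}[Chandra and Toueg~\cite{CT96}]\label{fact:ct}
\leavevmode
\begin{enumerate}
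\item There is a failure detector algorithm such that, in every
$(\Delta,\Phi,\Gamma)$-run, from some time on every correct process suspects exactly
the faulty processes.
\item With this detector, any fixed set of processes can run instances of
consensus. In every execution, all decisions in an instance are equal and have
been proposed. If a majority of the set is correct and all correct members
propose, then all correct members decide.
\end{enumerate}
\end{fact}

\subsection{Tasks}
A \emph{task} is a relation $T\subseteq I^N\times O^N$ with finite $I$ and
$O$~\cite{BMZ90}. A protocol \emph{solves} $T$, or is a \emph{solution} of $T$, if
it has the following properties.
\begin{itemize}
\item Safety: in every finite execution with input vector $x$, the outputs made so
far extend to a vector $y$ with $(x,y)\in T$.
\item Termination: in every run of the model, every correct process outputs.
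\end{itemize}

\subsection{Ticking automata}
A set $\cls\subseteq\{0,1\}^\omega$ is a \emph{$\Pi^0_2$ class} if it has the form
$\{\alpha : \forall k\,\exists l\ R(k,\alpha_1\cdots\alpha_l)\}$ with a decidable
$R$. We code protocols as binary sequences, and refer to~\cite{Rog67} for the
arithmetical and analytical hierarchies.

A \emph{ticking automaton} $\aut$ has a finite alphabet $\Sigma$ that contains
$\#,\start,0,1$, a subset $\tick\subseteq\Sigma$, and a rule
$\delta\colon\Sigma^3\to\Sigma$ whose value is $\#$ exactly when its middle argument
is $\#$. A \emph{configuration} is a map $c\colon\Z\to\Sigma$ with $c(u)=\#$ exactly
for $u<0$. Its successor is given by
$\delta(c)(u)=\delta(c(u-1),c(u),c(u+1))$. We say that $c$ \emph{ticks} if
$c(0)\in\tick$.

For $\alpha\in\{0,1\}^\omega$, let $c^\alpha_0$ hold $\start$ in cell $0$ and $\alpha$
in the cells $1,2,\dots$, and let $c^\alpha_s=\delta^s(c^\alpha_0)$. Let
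$\kappa_\alpha(s)$ be the number of ticking configurations among
$c^\alpha_0,\dots,c^\alpha_{s-1}$. We define
\[
L(\aut)=\{\alpha : \kappa_\alpha\text{ is unbounded}\}.
\]
Every $\Pi^0_2$ class is $L(\aut)$ for an $\aut$ that can be computed from $R$.
Indeed, a Turing machine can keep $\alpha$ on a read-only track, search for a
witness $l$ for $k=0,1,\dots$ in turn, and visit cell $0$ in a special state after
each success. The standard cellular automaton for this machine is a ticking
automaton.

\section{Results on the Solvability of Tasks}\label{sec:results}

In the first three theorems, $N$ and $t$ are fixed with $N/2+1\le t\le N-2$.
Equivalently, $q\ge2$ and $N\ge 2q+2$. The smallest case is $N=6$ and $t=4$.

\begin{thm}\label{thm:main}
Let $N/2+1\le t\le N-2$. The solutions of any task form a $\Pi^0_2$ class.
Conversely, from a definition of a $\Pi^0_2$ class $\cls$, one can compute a task $T$
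with binary inputs and two oracle machines such that
\begin{enumerate}
\item given any member of $\cls$, the first machine computes a solution of $T$, and
\item given any solution of $T$, the second machine computes a member of $\cls$.
\end{enumerate}
\end{thm}

Thus the solution sets of tasks have exactly the Medvedev degrees of the $\Pi^0_2$
classes.

\begin{thm}\label{thm:complexity}
Let $N/2+1\le t\le N-2$.
\begin{enumerate}
\item The set of solvable tasks is $\Sigma^1_1$-complete.
\item The set of tasks that are solved by a program is $\Sigma^0_3$-complete.
\item There is a solvable task all of whose solutions compute the halting
problem. There is also a solvable task with no hyperarithmetical solution.
\item Let $V$ be a recursively enumerable set of pairs $(T,e)$ such that the program
with code $e$ solves $T$. Then some task is solved by a program but occurs in no pair
of $V$.
\end{enumerate}
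\end{thm}

In (4), one may take for $V$ the pairs whose correctness is provable in a given
sound proof system with checkable proofs.

\begin{thm}\label{thm:recovery}
Let $N/2+1\le t\le N-2$, and let $f\colon\N\to\N$ be computable. There is a task that
is solved by a program and has the following property. For every solution, there
are infinitely many $\Gamma$ with a $(1,1,\Gamma)$-run in which no process crashes
after time $\Gamma$, and some correct process has no output by time $f(\Gamma)$.
\end{thm}

\begin{thm}\label{thm:frontier}
Let $0\le t<N$. If $t<N/2$ or $t=N-1$, then solvability is decidable, and every
solvable task is solved by a program. Otherwise, both solvability and solvability
by a program are undecidable.
\end{thm}

The proofs of Theorems~\ref{thm:main}--\ref{thm:recovery} use a task $T_\aut$ that
encodes a ticking automaton $\aut$, and rest on the following lemmas.
\begin{itemize}
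\item Lemma~\ref{lem:solve} turns every $\alpha\in L(\aut)$ into a solution of
$T_\aut$.
\item Lemma~\ref{lem:stages} drives every solution of $T_\aut$ through infinitely
many stages.
\item Lemma~\ref{lem:extract} reads a sequence $\alpha$ off this execution, and shows
that $\aut$ has to tick on $\alpha$ for the stages to advance.
\item Lemma~\ref{lem:upper} gives the matching upper bound.
\end{itemize}

\section{Forecasts and Specifications}\label{sec:forecasts}

\subsection{Forecasts}
Let $E$ be a finite execution and $Q$ a quorum. The \emph{past} of $Q$ is the
smallest set of steps of $E$ that contains all steps of members of $Q$ and is closed
under two operations: passing to an earlier step of the same process, and passing
from the receipt of a message to its sending. The past is itself an execution, and
its steps form the same views as in $E$.

The \emph{isolation} of $Q$ after $E$ is the following infinite continuation.
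Repeatedly, the member of $Q$ with the fewest steps so far takes a step, where ties
are broken by index. It receives all messages that were sent in the current past
of $Q$ and that it has not yet received.

\begin{lem}\label{lem:forecast}
Let $D$ solve $T$, let $E$ be a finite execution, and let $Q$ be a quorum.
\begin{enumerate}
\item Every member of $Q$ outputs in $E$ or in the isolation of $Q$ after $E$. The
vector of these outputs, called the \emph{forecast} of $Q$ after $E$, is computable
from $D$.
\item The forecast depends only on the past of $Q$ and the inputs of $Q$. It does not
change if $E$ is extended by an initial part of the isolation of $Q$.
\item Let $Q_1,\dots,Q_k$ be pairwise disjoint quorums. Let $x'$ agree with the input
vector of $E$ on these quorums, and on all processes that have a step in their
pasts. Then the $k$ forecasts extend to a vector $y$ with $(x',y)\in T$.
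\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $E$ have $g$ steps. After at most $qg$ steps of the isolation, all members of
$Q$ have taken equally many steps. From then on, they take turns in rounds. Put
$\Gamma=(q+1)g+1$. Give distinct times before $\Gamma$ to the past of $Q$ and to these
first steps. Schedule one round at each of the times $\Gamma,\Gamma+1,\dots$, and let
the $t$ other processes crash at time $\Gamma$. This is a $(1,1,\Gamma)$-run, so all
members of $Q$ output. Their outputs are found by simulation.

(2) The next step of the isolation is determined by the current past of $Q$.

(3) Take the union of the $k$ pasts, and append long enough initial parts of the $k$
isolations. The steps of one isolation are not in the past of another quorum. So
this is a finite execution in which all forecasts are output. It forms the same
views under $x'$, and the claim follows from safety.
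\end{proof}

\subsection{Specifications}
It is convenient to let a task depend on which processes take part. A
\emph{specification} has a set $C$ of \emph{core} processes, a finite set of outputs,
and \emph{rules}. For every set $Z\subseteq C$ of \emph{absent} processes, the rules
say which partial output vectors on $C$ are allowed. The empty vector is allowed, and
deleting outputs from an allowed vector keeps it allowed.

A specification defines a task with binary inputs as follows. The absent processes
are the core processes with input $0$. An \emph{excuse} is a pair $(p,b)$ with
$p\notin C$ and $b\in\{0,1\}$, or with $p\in C$ and $b=0$. Every process may output an
excuse, and core processes may also output values of the specification. A pair
$(x,y)$ belongs to the task if every excuse $(p,b)$ in $y$ satisfies $x_p=b$, and the
remaining outputs obey the rules.

\begin{lem}\label{lem:spec}
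Let $T$ be the task of a specification.
\begin{enumerate}
\item Suppose that an algorithm for $C$ has two properties, for every $Z\subseteq C$.
Its outputs obey the rules for $Z$ in every finite execution in which only
$C\setminus Z$ takes steps. Moreover, all correct processes output in every run in
which only $C\setminus Z$ takes steps. Then $T$ has a solution that is computable from
this algorithm.
\item Let $D$ solve $T$. Consider a finite execution in which all inputs are $1$ and
only core processes take steps. Then the forecasts of pairwise disjoint quorums in
$C$ contain no excuse. Together they obey the rules for every $Z\subseteq C$ whose
members lie outside these quorums and have no step in their pasts.
\end{enumerate}
\end{lem}

\begin{proof}
(1) A process $p$ that is absent or outside $C$ sends and outputs the excuse
$(p,x_p)$. The others run the algorithm among themselves. If one of them receives an
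excuse before it has an output, it outputs that excuse instead. If an excuse is ever
sent, all correct processes receive it. Otherwise only $C\setminus Z$ takes steps. In
both cases, all correct processes output. For safety, extend a finite execution to
one in which all processes output. The excuses in it are true, and the other outputs
obey the rules.

(2) Apply Lemma~\ref{lem:forecast}(3). An excuse $(p,0)$ with $p\in C$ is false, and an
excuse $(p,b)$ with $p\notin C$ becomes false for $x'_p=1-b$. For the last claim, put
$x'_p=0$ for $p\in Z$.
\end{proof}

\section{Encoding a Ticking Automaton}\label{sec:encoding}

Let $q\ge2$ and $N\ge2q+2$. The core consists of two disjoint \emph{groups} of $q+1$
processes,
\[
G=\{r_0,r_1\}\cup W \qquad\text{and}\qquad H=\{r'_0,r'_1\}\cup W'.
\]
We call $r_0,r_1,r'_0,r'_1$ the \emph{runners}. The sets $W$ and $W'$ contain $q-1$
\emph{witnesses} each, and we fix one witness $w\in W$.

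\subsection{The race}
A \emph{state} is a pair $X=(X_0,X_1)\in\Z^2$. It is \emph{blocked} if there is an
integer $n$ such that, for $i=n\bmod 2$,
\[
|X_i-2n|\le1 \qquad\text{and}\qquad X_{1-i}\le 2n+3 .
\]
Otherwise it is \emph{free}. Adding the same multiple of $4$ to both coordinates
preserves these properties.

We describe the race for $G$. It has as a parameter an unbounded function
$\kappa\colon\N\to\N$ with $\kappa(0)=0$ and $\kappa(s+1)-\kappa(s)\in\{0,1\}$. The group
runs consensus instances $1,2,\dots$, each of which decides a \emph{winner}, $r_0$ or
$r_1$. After $s$ wins of $r_0$ and $s'$ wins of $r_1$, the state is $(\kappa(s),s')$.
The race is \emph{over} when the state is free. The \emph{current instance} of a
process is the first one whose winner it does not know, and the process counts the
wins in the instances before it. Members act as follows.
\begin{enumerate}[label=(A\arabic*),leftmargin=1.2cm]
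\item\label{A1} Let $r_0$ count $s$ wins of its own, and let the state that it has
counted be blocked. Then $r_0$ sends a \emph{request} for the number $s+1$. Once all
witnesses have acknowledged $s+1$, it sends a \emph{bid} for its current instance.
\item\label{A2} Let the state that $r_1$ has counted be blocked. Then $r_1$ sends a bid
for its current instance as soon as it suspects a member of the group.
\item\label{A3} A witness acknowledges every request. It stores the largest
acknowledged number $z$, initially $0$.
\item\label{A4} When a member receives its first bid for an instance, it proposes the
bidder in that instance.
\end{enumerate}
A member may \emph{halt} at any time. It then freezes its counts and its number $z$,
and stops following \ref{A1}--\ref{A3}. It still follows \ref{A4}, and still runs the
failure detector and the consensus instances. The \emph{position} of $r_0$ is
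$\kappa(s)$, that of a witness is $\kappa(z)$, and that of $r_1$ is the number of its own
wins that it has counted.

\begin{lem}\label{lem:race}
At any point of an execution, the instances that some member has decided form an
initial segment, and all states except possibly the last are blocked. Let $X$ be the
last state, and let $S$ be the number of wins of $r_0$. Then:
\begin{enumerate}
\item $s\le S\le z\le s+1$ for the count $s$ of $r_0$ and the number $z$ of any witness.
\item If $r_i$ has position $a$, then $X_i\in\{a,a+1\}$.
\item $|X_0-X_1|\le8$, and any two positions differ by at most $10$.
\end{enumerate}
Moreover, consider a run in which at most one member is faulty, and no correct member
halts before it learns that the race is over. Then all correct members learn that the
race is over.
\end{lem}

\begin{proof}
A runner wins an instance only if it has bid for it. At the time of the bid, it knew
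all earlier winners, and the state was blocked. This proves the first claim. It also
shows that a runner wins at most one instance beyond those it has counted, which
gives~(2). The $S$-th win of $r_0$ requires that all witnesses have acknowledged $S$,
and $r_0$ has never requested more than $s+1$. This gives~(1).

For (3), note that a state $Y$ is free if $Y_j\ge Y_{1-j}+5$ and
$Y_j\equiv 2j+2\pmod 4$. Indeed, for $n\equiv j\pmod 2$, we have $|Y_j-2n|\ge2$. For
$n\not\equiv j\pmod 2$, the inequality $|Y_{1-j}-2n|\le1$ implies $Y_j\ge2n+4$. Suppose
that $X_j\ge X_{1-j}+9$. Then coordinate $j$ has taken each of the values
$X_j-4,\dots,X_j-1$ in earlier states, while the other coordinate was at most
$X_{1-j}$. One of these states was free, a contradiction. By (1) and (2), every position
is within $1$ of $X_0$ or $X_1$, so (3) follows.

For the last claim, note that $q$ out of $q+1$ is a majority. A bid reaches all correct
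members, so they all learn the winner of every instance for which there is a bid. Suppose
that the race is never over. Then no correct member halts. There are two cases.

If $r_0$ and all witnesses are correct, then $r_0$ gets all its acknowledgments, and
every instance is decided. Runner $r_1$ bids finitely often, since it crashes or
eventually suspects no member. If $r_0$ or a witness is faulty, then $S$ is bounded
by~(1). Runner $r_1$ is correct and eventually always suspects a member, so again every
instance is decided. In both cases, exactly one runner wins infinitely often. As $\kappa$
is unbounded, this contradicts~(3).
\end{proof}

\subsection{The task}
We define $T_\aut$ by a specification with core $G\cup H$. Apart from one bit, all
numbers in its outputs lie in $\Z_{100}$, and distances between them are measured on the
cycle. An \emph{outcome} is a pair $\xi\in\Z_{100}^2$ that is the residue of a free state
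$X$ with $|X_0-X_1|\le8$. Each rule below constrains only the outputs that are present.

Every member of a group outputs a \emph{position}, and it may \emph{announce} an
outcome. The following rules apply to the outputs of $G$, and likewise to those of $H$.
\begin{enumerate}[label=(R\arabic*),leftmargin=1.2cm]
\item\label{R1} Any two positions are within distance $10$.
\item\label{R2} If $\xi$ is announced and $r_i$ has position $a$, then
$\xi_i\in\{a,a+1\}$.
\item\label{R3} If the whole other group is absent, then every output contains an
announcement.
\item\label{R4} If $r_i$ is absent, then every announced $\xi$ has $\xi_i=0$.
\end{enumerate}

The outputs of $G$ contain more data. Every announcement carries a \emph{stamp} $\sigma$.
Runner $r_0$ outputs a number $s$ and a bit $b$. Finally, $r_0$ and $w$ may each output a
\emph{picture}, which is a map
\[
\pi\colon K\times\{v-20,\dots,v+20\}\to\Sigma .
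\]
We call $v$ its \emph{center} and the elements of $K$ its \emph{columns}. For $r_0$, we
require $K=\{s,s+1\}$. For $w$, we require $K=\{z-1,z,z+1\}$ for some $z$. The remaining
rules are as follows.
\begin{enumerate}[label=(P\arabic*),leftmargin=1.2cm]
\item\label{P1} Let $\xi$ be announced in $G$ with stamp $\sigma$. If $r_0$ has position
$a$, then $(\sigma,\xi_0)$ is $(s,a)$ or $(s+1,a+b)$. If $r_0$ is absent, then $\sigma=0$.
\item\label{P2} If $r_0$ or $w$ outputs without a picture, then it announces an outcome,
and at most one member of $G$ outputs without an announcement.
\item\label{P3} The center of a picture is within distance $10$ of the position of each
member of $H$.
\item\label{P4} If there are two pictures, then $z\in\{s,s+1\}$, and they agree on their
common domain.
\item\label{P5} The picture of $r_0$ satisfies
$\pi(s+1,u)=\delta(\pi(s,u-1),\pi(s,u),\pi(s,u+1))$ wherever both sides are defined. If
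$\pi(s,u-1)=\#\ne\pi(s,u)$, then $b=1$ exactly when $\pi(s,u)\in\tick$.
\item\label{P6} Let $w$ be absent, and let $r_0$ output a picture. Then $s=0$, and any two
consecutive cells in column $0$ read $\#\#$, or $\#\start$, or $\start$ and a bit, or two
bits. If $r'_0$ is absent too, then $\pi(0,0)$ is defined and equals $\start$.
\end{enumerate}
The task $T_\aut$ is finite and can be computed from $\aut$.

\subsection{Solving the task}

\begin{lem}\label{lem:solve}
From any $\alpha\in L(\aut)$, one can compute a solution of $T_\aut$, uniformly in $\aut$
and $\alpha$.
\end{lem}

\begin{proof}
We give an algorithm as in Lemma~\ref{lem:spec}(1). Group $G$ runs the race with
$\kappa=\kappa_\alpha$, and group $H$ runs it with $\kappa(s)=s$. A process outputs when it
halts. It outputs its position, and if it knows that its race is over, it announces the
final state $X$. In $G$, the stamp is the final $S$, and $r_0$ adds its count $s$ and the
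bit $b=\kappa(s+1)-\kappa(s)$. All numbers in outputs are reduced modulo $100$.

A member of $H$ halts when it learns that its race is over, or when it receives a message
from $G$. It then sends a message $\mathit{row}(v)$, where the integer $v$ is its position.

A member of $G$ that learns before halting that its race is over sends
$\mathit{informed}$. A member of $G$ halts at the first of two events.
\begin{enumerate}[label=(\roman*)]
\item It has sent $\mathit{informed}$ and has received $\mathit{informed}$ from $q$ members
of $G$. Then it outputs no picture.
\item It receives some $\mathit{row}(v)$. If it is $r_0$ or $w$, it outputs the picture with
center $v$ that shows $c^\alpha_k(u)$ in column $k$ and cell $u$, for $|u-v|\le20$. The
columns $k$ are $s,s+1$ for $r_0$, and $z-1,z,z+1$ for $w$. Here
$c^\alpha_{-1}:=c^\alpha_0$.
\end{enumerate}

\emph{Termination.} If a member of $G$ takes a step, then all correct members of $H$ halt.
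Otherwise at least $q$ members of $H$ are correct, and they halt by Lemma~\ref{lem:race}.
If a row message is sent, then all correct members of $G$ halt. Otherwise $H$ has no correct
member, by what we have just shown. Then at least $q$ members of $G$ are correct. By
Lemma~\ref{lem:race}, they all send $\mathit{informed}$, and they halt by~(i).

\emph{Rules.} Apply Lemma~\ref{lem:race} at the end of a finite execution. Halted processes
still have the values that they output, and an announced state is still the last state. This
gives \ref{R1} and \ref{R2}. As an absent runner never wins, it also gives \ref{R4} and
\ref{P1}. If the other group is absent, a process halts only after it learns that its race is
over, so \ref{R3} holds. In case (i), there are $q$ members of $G$ that announce if they ever
output, so \ref{P2} holds.

A center is the frozen position of a member of $H$, so \ref{P3} follows from
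Lemma~\ref{lem:race}(3). The two pictures show parts of the same diagram. Before reduction
modulo $100$, their centers differ by at most $10$, and $z\in\{s,s+1\}$. Hence, points with
equal residues are equal, and \ref{P4} holds. Rule \ref{P5} holds by the definitions of
$c^\alpha_s$ and $\kappa_\alpha$. If $w$ is absent, then $r_0$ never bids, so $s=0$. If $r'_0$
is absent, all positions in $H$ lie in $[0,8]$, so the picture contains cell $0$. This
gives~\ref{P6}.
\end{proof}

\section{Extracting a Computation from a Solution}\label{sec:extraction}

Fix a solution $D$ of $T_\aut$. All executions in this section are \emph{split}: all inputs
are $1$, only core processes take steps, and no process receives a message from the other
group. The isolations that define forecasts are, of course, not restricted in this way. We
use Lemma~\ref{lem:spec}(2) whenever we apply a rule to forecasts. For $i,j\in\{0,1\}$, we
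consider the quorums
\[
U_i=G\setminus\{r_i\},\qquad U'_j=H\setminus\{r'_j\},\qquad
A_i=\{r_i\}\cup W',\qquad B_j=\{r'_j\}\cup W .
\]
The pairs $(U_i,A_i)$, $(A_i,B_j)$, and $(B_j,U'_j)$ are disjoint.

\subsection{Forcing infinitely many stages}
No member of $H$ has a step in the past of $U_i$. By \ref{R3}, runner $r_{1-i}$ announces an
outcome in the forecast of $U_i$. Let $e_i\in\Z_{100}$ be coordinate $i$ of this outcome. It
depends only on the steps of $G$. Rule \ref{R2} gives the following property.
\begin{enumerate}[label=($*$),leftmargin=1cm]
\item\label{pin} Let $Q\subseteq G\cup H$ be a quorum with $Q\cap G=\{r_i\}$, and let $a$ be
the position of $r_i$ in its forecast. Then $e_i\in\{a,a+1\}$.
\end{enumerate}

In the empty execution, $e_0=e_1=0$ by \ref{R4}. Appending a step of $r_i$ does not change
$e_i$. Appending a step of another member of $G$ does not change the forecast of $A_i$, so by
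\ref{pin} it changes $e_i$ by at most $1$. Hence, along an execution of $G$, we can lift $e_i$
to an integer $\tilde e_i$ that starts at $0$ and changes by at most $1$ per step.

By \ref{R1}, the position of $r_i$ in the forecast of $A_i$ is within distance $10$ of the
position of $w$ in the forecast of $B_0$. So $e_0$ and $e_1$ are always within distance $21$.
The difference of their lifts changes by at most $2$ per step, and therefore
\begin{equation}\label{eq:window}
|\tilde e_0-\tilde e_1|\le21 .
\end{equation}
We call an execution \emph{$n$-critical} if $\tilde e_i=2n$ and $\tilde e_{1-i}\le2n+2$ for
$i=n\bmod2$.

\begin{lem}\label{lem:critical}
If an execution is $n$-critical, then there is no outcome $\xi$ such that $\xi_0$ is within
distance $1$ of $e_0$, and $\xi_1$ is within distance $1$ of $e_1$.
\end{lem}

\begin{proof}
Lift such a $\xi$ to a state $Y$ with $|Y_j-\tilde e_j|\le1$ for both $j$. Then $Y$ is blocked,
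and $|Y_0-Y_1|\le23$ by \eqref{eq:window}. On the other hand, $Y$ is congruent modulo $100$ to
a free state $X$ with $|X_0-X_1|\le8$. Since $23+8<100$, both coordinates of $Y-X$ are the same
multiple of $100$. So $Y$ is free, a contradiction.
\end{proof}

\begin{lem}\label{lem:stages}
From $D$, one can compute an infinite execution of $G$ alone and numbers $0=g_0<g_1<\cdots$ with
the following properties. Let $E_g$ be the prefix with $g$ steps, let $n\ge0$, and let
$i=n\bmod2$.
\begin{enumerate}
\item The steps from $E_{g_n}$ to $E_{g_{n+1}}$, called \emph{stage $n$}, are an initial part of
the isolation of $U_i$ after $E_{g_n}$. Runner $r_{1-i}$ has no output in $E_{g_{n+1}}$.
\item The execution $E_g$ is $n$-critical for $g_n\le g\le g_{n+1}$.
\item After $E_{g_n}$, we have $\tilde e_i=2n$ and $\tilde e_{1-i}\in\{2n-2,2n\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Property (3) holds for $n=0$. Suppose that it holds for $n$, and follow the isolation of $U_i$
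after $E_{g_n}$. By Lemma~\ref{lem:forecast}(2), we keep $\tilde e_i=2n$.

We claim that $r_{1-i}$ has no output at any $n$-critical point of this isolation. Otherwise, its
output belongs to the forecasts of both $U_i$ and $A_{1-i}$. It contains an outcome $\xi$ with
$\xi_i=e_i$, and a position $a$. By \ref{R2} and \ref{pin}, both $\xi_{1-i}$ and $e_{1-i}$ lie in
$\{a,a+1\}$. This contradicts Lemma~\ref{lem:critical}.

However, $r_{1-i}$ eventually outputs. So $\tilde e_{1-i}$ eventually exceeds $2n+2$. As it
changes by at most $1$ per step, there is a first point where it equals $2n+2$. We end stage $n$
there. Then (1) and (2) hold for $n$, and (3) holds for $n+1$.
\end{proof}

So far we have used only \ref{R1}--\ref{R4}, which are symmetric in the two groups. Hence, the
same statements hold for $H$, with the roles of $A_i$ and $B_j$ exchanged. Let $E'_n$ be the
resulting execution of $H$ up to the beginning of its stage $n$.

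\subsection{Reading the tape}
Let $E(g,n)$ be the split execution $E_g$ followed by $E'_n$. Put $J_n=\{2n-2,\dots,2n+3\}$.
Integers are reduced modulo $100$ when they are used as cells of pictures.

\begin{lem}\label{lem:pictures}
After $E(g,n)$, runner $r_0$ outputs a picture in the forecast of $A_0$, and $w$ outputs a picture
in the forecasts of $B_0$ and $B_1$. All three pictures contain the cells $J_n$.
\end{lem}

\begin{proof}
Suppose that a witness in $W$ announces $\xi$ in the forecast of $B_j$. Apply \ref{R2} to $B_j$ and
$A_i$, for $i=0$ and for $i=1$. By \ref{pin}, each $\xi_i$ is within distance $1$ of $e_i$. This
contradicts Lemmas~\ref{lem:critical} and~\ref{lem:stages}(2). So no witness in $W$ announces, and
$w$ outputs a picture by \ref{P2}.

If $q\ge3$, then two witnesses output without an announcement in the forecast of $B_0$. So $r_0$
outputs a picture in the forecast of $A_0$, by \ref{P2}. If $q=2$, then $\{r_1,r'_0\}$ is a quorum
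that is disjoint from $A_0$. Apply \ref{R2} and \ref{pin} to these two quorums. As before, an
announcement of $r_0$ would contradict Lemma~\ref{lem:critical}. So again $r_0$ outputs a picture.

By Lemma~\ref{lem:stages}(3) and \ref{pin} for $H$, the position of $r'_j$ in the forecast of $B_j$
is the residue of a number in $[2n-3,2n]$. Apply \ref{P3} to $B_j$ alone, and to $A_0$ together with
$B_0$. All three centers are residues of numbers in $[2n-13,2n+10]$. Hence, the pictures contain the
cells $J_n$.
\end{proof}

\begin{lem}\label{lem:extract}
From $D$, one can compute a sequence $\alpha$ with $\kappa_\alpha(g_n)\ge2n-2$ for all $n$. In
particular, $\alpha\in L(\aut)$.
\end{lem}

\begin{proof}
Let $\sigma(g)$ be the stamp of $r_1$ in the forecast of $U_0$ after $E_g$. Write $e(g)$ for the value
of $\tilde e_0$ after $E_g$. Neither of them depends on the steps of $H$.

\emph{Step 1: every $g$ determines a tape.}
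Consider the three pictures after $E(g,n)$. By \ref{P1}, the picture of $r_0$ contains column
$\sigma(g)$. By \ref{P4}, both pictures of $w$ contain this column, and agree with the picture of $r_0$
on it in the cells $J_n$. Let $d_{g,n}\colon J_n\to\Sigma$ be the common content.

Put $j=n\bmod2$. Runner $r'_j$ takes no step in stage $n$ of $H$. So $B_j$ has the same past in $E(g,n)$
and in $E(g,n+1)$, and hence the same forecast. Therefore $d_{g,n}$ and $d_{g,n+1}$ agree on
$J_n\cap J_{n+1}$. Since $J_n\cap J_{n+2}\subseteq J_{n+1}$, these maps combine into one map
$d_g\colon\{-2,-1,0,\dots\}\to\Sigma$. Any three consecutive cells of $d_g$ lie in a common $J_n$.

\emph{Step 2: the first tape is initial.}
In $E(0,n)$, no member of $G$ has a step. We may treat $r_0$ as absent for $U_0$, so $\sigma(0)=0$ by
\ref{P1}. We may treat $w$ as absent for $A_0$, and for $n=0$ also $r'_0$. By \ref{P6}, we get
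$d_0(0)=\start$ and $d_0(-1)=\#$, and all of $d_0(1),d_0(2),\dots$ are bits. Let $\alpha$ be this sequence
of bits. It is computable from $D$.

\emph{Step 3: consecutive tapes.}
We show by induction that $d_g(-1)=\#$ and $d_g(u)\ne\#$ for $u\ge0$. Thus the cells $u\ge0$ of $d_g$
define a configuration $\gamma_g$, and $\gamma_0=c^\alpha_0$. Let $[c]$ be $1$ if $c$ ticks, and $0$
otherwise. We also show that one of the following holds for every $g$:
\begin{enumerate}[label=(\alph*)]
\item $\gamma_{g+1}=\gamma_g$ and $e(g+1)=e(g)$;
\item $\gamma_{g+1}=\delta(\gamma_g)$ and $e(g+1)=e(g)+[\gamma_g]$;
\item $\gamma_g=\delta(\gamma_{g+1})$ and $e(g)=e(g+1)+[\gamma_{g+1}]$.
\end{enumerate}

Suppose that step $g+1$ is taken by $r_0$. Then the forecasts of $U_0$ and $B_0$ are the same after
$E(g,n)$ and $E(g+1,n)$, for all $n$. So $\sigma$, $e$, and $d$ do not change, and (a) holds.

Otherwise, the forecast of $A_0$ is the same after $E(g,n)$ and $E(g+1,n)$, for all $n$. Let $r_0$ output
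$a_n,s_n,b_n$ in it. By \ref{P1}, both $(\sigma(g),e(g))$ and $(\sigma(g+1),e(g+1))$ lie in
\[
\{(s_n,a_n),\ (s_n+1,a_n+b_n)\}
\]
modulo $100$. Recall that $|e(g+1)-e(g)|\le1$. If $\sigma(g+1)=\sigma(g)$, then (a) holds.

If $\sigma(g+1)=\sigma(g)+1$, then $s_n=\sigma(g)$ for every $n$. By \ref{P5}, each cell $u\ge-1$ of
$d_{g+1}$ is obtained from $d_g$ by the rule $\delta$. So $d_g$ and $d_{g+1}$ have $\#$ in the same cells
$u\ge-1$, and $\gamma_{g+1}=\delta(\gamma_g)$. The second part of \ref{P5}, for $n=0$ and $u=0$, gives
$b_0=[\gamma_g]$. Hence (b) holds. If $\sigma(g+1)=\sigma(g)-1$, then the same argument, with $g$ and $g+1$
exchanged, gives~(c).

\emph{Step 4: backward moves do not help.}
We claim that for every $g$, there are $k\ge0$ and $m\le g$ with
\[
\delta^k(\gamma_g)=c^\alpha_m
\qquad\text{and}\qquad
e(g)+\sum_{l<k}[\delta^l(\gamma_g)]=\kappa_\alpha(m).
\]
For $g=0$, take $k=m=0$. In case (a), keep $(k,m)$. In case (b), pass to $(k-1,m)$ if $k\ge1$, and to
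$(0,m+1)$ if $k=0$. In case (c), pass to $(k+1,m)$. This proves the claim, and so
$e(g)\le\kappa_\alpha(g)$. Finally, $e(g_n)\ge2n-2$ by Lemma~\ref{lem:stages}(3).
\end{proof}

\section{Detailed Proofs of the Main Results}\label{sec:proofs}

The upper bound is a reduction of liveness to safety, with one deadline for each triple
$(\Delta,\Phi,\Gamma)$.

\begin{lem}\label{lem:upper}
The solutions of a task $T$ form a $\Pi^0_2$ class, uniformly in $T$.
\end{lem}

\begin{proof}
Safety is a universal statement about finite executions, each of which involves finitely many values of
$D$. Fix $\Delta,\Phi,\Gamma$. Consider the timed executions with crashes, up to some time $\tau$, that
respect \ref{TC1}, \ref{TC2}, and the bound $t$. They form a computable tree with finitely many, effectively
listable nodes at each depth $\tau$. Its infinite branches are the $(\Delta,\Phi,\Gamma)$-runs. By K\H{o}nig's
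lemma, termination holds on all branches if and only if there is a $\tau$ such that every process has output
or crashed in every node of depth $\tau$. So termination has the form
$\forall\Delta,\Phi,\Gamma\ \exists\tau$ followed by a condition that is decidable from $D$. The universal
quantifier ranges over the triples of the model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first claim is Lemma~\ref{lem:upper}. For the converse, compute $\aut$ with $L(\aut)=\cls$, take
$T=T_\aut$, and apply Lemmas~\ref{lem:solve} and~\ref{lem:extract}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
The upper bounds in (1) and (2) follow from Lemma~\ref{lem:upper}. For (2), note that totality of a program
is a $\Pi^0_2$ condition.

Code a sequence $n_0,n_1,\dots$ of natural numbers by $0^{n_0}10^{n_1}1\cdots$. The infinite branches of a
computable tree on $\N$ then form a $\Pi^0_2$ class. The existence of an infinite branch is
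$\Sigma^1_1$-complete, and some computable tree has an infinite branch but no hyperarithmetical
one~\cite[Chapter~16]{Rog67}. With Theorem~\ref{thm:main}, this proves (1) and the second part of (3). For
the first part of (3), take the class whose only member is the characteristic sequence of the halting
problem. This class is $\Pi^0_2$.

For (2), take a sentence $\exists j\,\forall k\,\exists l\ R(j,k,l)$ with decidable $R$. Let $\cls$ consist of
the sequences that begin with $0^j1$ for some $j$ such that $\forall k\,\exists l\ R(j,k,l)$. A sequence lies
in $\cls$ if it contains a $1$ and, for all $j$ and $k$, the prefix $0^j1$ implies $\exists l\ R(j,k,l)$. So
$\cls$ is a $\Pi^0_2$ class. It has a computable member exactly when the sentence is true. By
Theorem~\ref{thm:main}, this is exactly when its task is solved by a program.

If (4) failed, the set in (2) would be recursively enumerable, which is impossible for a
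$\Sigma^0_3$-complete set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
We may assume that $f$ is nondecreasing. Put
\[
h(g)=(q+1)g+q\,f\big((q+1)g+1\big)+1 ,
\]
and let $h^k$ be the $k$-th iterate of $h$. Let $\aut$ ignore $\alpha$ and, for $k=1,2,\dots$, compute $h^k(k)$,
wait that many steps, and tick once. Then $L(\aut)$ contains all sequences, so a program solves $T_\aut$ by
Lemma~\ref{lem:solve}. Moreover, $\kappa_\alpha(h^n(n))\le n$ for all $\alpha$ and $n$.

Take any solution, and let $g_n$ be as in Lemma~\ref{lem:stages}. Put $\Gamma_n=(q+1)g_n+1$ and $i=n\bmod2$.
The proof of Lemma~\ref{lem:forecast}(1) turns the isolation of $U_i$ after $E_{g_n}$ into a
$(1,1,\Gamma_n)$-run, in which all crashes occur at time $\Gamma_n$. By time $f(\Gamma_n)$, this run contains at
most $qg_n+qf(\Gamma_n)$ steps of the isolation. The correct process $r_{1-i}$ has no output after the first
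$g_{n+1}-g_n$ of them. So if it outputs by time $f(\Gamma_n)$, then $g_{n+1}\le h(g_n)$.

Suppose that this happens for all but finitely many $n$. Then $g_n\le h^n(n)$ for large $n$, and
Lemma~\ref{lem:extract} gives $2n-2\le\kappa_\alpha(g_n)\le n$. This is a contradiction. So infinitely many of
the distinct numbers $\Gamma_n$ are as required.
\end{proof}

\section{Results for the Other Numbers of Crashes}\label{sec:frontier}

In this section, we prove Theorem~\ref{thm:frontier}. We adapt known techniques: the game of~\cite{TKM89} for
the decidable side, and loop contraction~\cite{GK99,HR97} for the undecidable side.

\subsection{The decidable cases}
Let $t=N-1$. We claim that $T$ is solvable if and only if there are maps $f_p\colon I\to O$ with
$(x,(f_p(x_p))_p)\in T$ for all $x$. Such maps give a program that needs no communication. Conversely, they are
obtained from the forecasts of the singletons after the empty execution, by Lemma~\ref{lem:forecast}(3).

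Let $t<N/2$. Consider an assignment of inputs and outputs to a set $S$ of at least $q$ processes. If $S$ contains
all processes, call it \emph{winning} if it lies in $T$. Otherwise, call it winning if, for every $p\notin S$ and
every input of $p$, some output of $p$ extends it to a winning assignment. We claim that $T$ is solvable if and
only if every assignment of inputs to a quorum has a winning assignment of outputs. This condition is decidable.

For necessity, take a finite execution of a solution in which exactly the members of $S$ take steps, and all of
them output. For any $p\notin S$ and any input of $p$, we can continue with $S\cup\{p\}$ in rounds until $p$
outputs. By downward induction on $|S|$, the assignment on $S$ is winning. Now isolate a quorum from the start.

For sufficiency, every process sends its input to all. The first consensus instance decides a quorum with its
inputs, and each later instance decides one more process with its input. A process proposes as soon as it has
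received suitable inputs. Outputs are assigned in this order by a fixed rule that keeps the assignment winning.
Every input that is sent reaches all correct processes. So by Fact~\ref{fact:ct}, every correct process gets an
output.

\subsection{The undecidable cases}
Let $q\ge2$ and $N\ge2q$. Given a finite two-dimensional simplicial complex $K$ and a simple cycle in it, it is
undecidable whether the cycle is null-homotopic. This is a form of the word problem for groups;
see~\cite{GK99,HR97}. Split the cycle into two paths $\lambda_0,\lambda_1$ from a vertex $u$ to a vertex $v\ne u$.

Replace $K$ by its fifth barycentric subdivision. Then $\lambda_0$ and $\lambda_1$ are full subcomplexes. Moreover,
every closed walk of length at most $4$ is null-homotopic. Indeed, its starting point has an original barycentric
coordinate of at least $1/3$, and this coordinate varies by at most $2(2/3)^5<1/3$ along the walk. So the walk lies
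in the open star of an original vertex.

We define a specification whose core consists of two disjoint quorums $G$ and $H$. Members of $G$ output vertices
of $K$, and members of $H$ output bits.
\begin{enumerate}[label=(L\arabic*),leftmargin=1.2cm]
\item\label{L1} The vertices that are output lie in a common simplex.
\item\label{L2} If all of $H$ is absent, or some member of $H$ outputs $1$, then all these vertices equal $v$. If all
of $G$ is absent, then all bits equal $1$.
\item\label{L3} If a member of $G$ is absent, the vertices lie in $\lambda_0$. If a member of $H$ is absent, they lie
in $\lambda_1$. If both hold, they equal $u$.
\end{enumerate}
The next two lemmas complete the proof of Theorem~\ref{thm:frontier}.

\begin{lem}
If the cycle is null-homotopic, then a program solves this task.
\end{lem}

\begin{proof}
There is a continuous map $\varphi\colon[0,1]^2\to|K|$ with $\varphi(0,0)=u$ that maps the side $\{0\}\times[0,1]$ into
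$\lambda_0$ and the side $[0,1]\times\{0\}$ into $\lambda_1$, and equals $v$ wherever a coordinate is at least $1/2$.
Take a large $m\ge2$. For $0\le i,j\le m$, there is a vertex $F(i,j)$ whose open star contains the image of all points
within $1/m$ of $(i/m,j/m)$ in both coordinates. Then $F$ maps every $2\times2$ block into a simplex. Furthermore,
$F(0,0)=u$, $F(0,j)\in\lambda_0$, $F(i,0)\in\lambda_1$, and $F(i,j)=v$ if $\max(i,j)\ge m-1$.

Each core process has a counter, initially $0$, which it sends in every step. It increases the counter from $k<m$ to
$k+1$ once it has received a value of at least $k$ from every member of its group. So the counters in a group differ by
at most $1$, and they stay $0$ if a member is absent. A process freezes its counter when it outputs.

A member of $H$ outputs when its counter reaches $m$, or when it receives a message from $G$. It outputs $1$ exactly if
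its counter $j$ equals $m$, and it sends $\mathit{row}(j)$. A member of $G$ outputs $v$ when its counter $i$ reaches $m$,
and it outputs $F(i,j)$ if it receives $\mathit{row}(j)$ before that.

If a counter of either group equals $m$, then all vertices output equal $v$. Otherwise, they come from one $2\times2$
block. The rules \ref{L1}--\ref{L3} follow. If a member of $G$ takes a step, all correct members of $H$ output.
Otherwise, all of $H$ is correct and counts to $m$. If a row message is sent, all correct members of $G$ output.
Otherwise, $H$ has no correct member, so all of $G$ is correct and counts to $m$. Now apply Lemma~\ref{lem:spec}(1).
\end{proof}

\begin{lem}
If this task is solvable, then the cycle is null-homotopic.
\end{lem}

\begin{proof}
Let all inputs be $1$. Isolate $G$ from the start until all its members output, say for $m$ steps. Do the same for $H$,
say for $m'$ steps. By \ref{L2}, these outputs are $v$ and $1$, respectively. Let $E(i,j)$ consist of the first $i$ steps
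of $G$ and the first $j$ steps of $H$.

Choose distinct $p_1,p_2\in G$, and $p'\in H$. The quorums $A=\{p_1\}\cup(H\setminus\{p'\})$ and
$B=(G\setminus\{p_1\})\cup\{p'\}$ partition the core, and each of them misses a member of each group. Let $a(i,j)$ be the
output of $p_1$ in the forecast of $A$ after $E(i,j)$. Let $b(i,j)$ be the output of $p_2$ in the forecast of $B$. By
\ref{L1}, these vertices are equal or adjacent. By \ref{L2} and \ref{L3}, both lie in $\lambda_0$ for $i=0$, lie in
$\lambda_1$ for $j=0$, equal $u$ at $(0,0)$, and equal $v$ for $i=m$ or $j=m'$.

An edge of the grid corresponds to one step. A step of a member of $B$ preserves $a$, and we map its edge to the constant
walk at $a$. A step of a member of $A$ preserves $b$ and changes $a$ to some $a'$, and we map its edge to the walk $a,b,a'$.
Consider a unit square. If both of its steps belong to $B$, its boundary maps to a point. If both belong to $A$, its
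boundary maps into the star of the vertex $b$. Otherwise, its boundary maps to a closed walk of length at most $4$. In all
cases, the image is null-homotopic, and so is the image of the boundary of the grid. The latter consists of a walk from $u$
to $v$ in $\lambda_0$, and a walk back in $\lambda_1$. It is therefore homotopic to the cycle.
\end{proof}

\section{Related work}\label{sec:related}

\subsection{Solvability of tasks}
Biran, Moran, and Zaks~\cite{BMZ90} characterized the tasks that are solvable asynchronously with one crash, and
Taubenfeld, Katz, and Moran~\cite{TKM89} treated initial crashes. The decidable cases of Theorem~\ref{thm:frontier} are
close to these works. Herlihy and Shavit~\cite{HS99} characterized wait-free solvability by the existence of a finite
object, so it is recursively enumerable. Saraph, Herlihy, and Gafni~\cite{SHG16} gave a $t$-resilient analogue.
Theorem~\ref{thm:complexity} excludes any characterization by finite, checkable objects under partial synchrony for
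$N/2+1\le t\le N-2$. The characterizations for general models in~\cite{GKM14,ACN23} involve infinite objects.

The closest hardness results are those of Gafni and Koutsoupias~\cite{GK99}, and Herlihy and Rajsbaum~\cite{HR97}. They
reduce from loop contraction, which is a recursively enumerable problem. Recent work proves undecidability for approximate
agreement on graphs~\cite{RV26} and for synchronous Byzantine tasks~\cite{Byz26}, and studies the decidability of tasks that
are specified by output sets~\cite{AFG26}. We are not aware of an earlier hardness result for finite tasks that goes beyond
the halting problem.

\subsection{Partial synchrony}
Consensus requires a correct majority~\cite{DLS88}, but weaker forms of agreement do not; see, e.g.,~\cite{BT10}. With a
correct majority and known bounds, consensus is reached within a time after GST that does not depend on
GST~\cite{DLS88}, in contrast to Theorem~\ref{thm:recovery}. Civit et al.~\cite{CGG23} classified the solvable variants of
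Byzantine consensus. Forecasts combine the valency argument of~\cite{FLP85} with the partition argument of~\cite{DLS88}.
Restricting an execution to a few processes and letting the others crash is also the basis of the cutoff proofs
in~\cite{TKW23}.

\subsection{Distributed synthesis and tilings}
Gimbert~\cite{Gim22} proved that distributed games with causal memory are undecidable. We borrow from that work the idea
that two independent pools of processes span a grid. Distributed synthesis for temporal specifications under message
adversaries is studied in~\cite{BBF26}. In these settings, the plant or the specification can prescribe an unbounded sequence
of actions. A one-shot task cannot do so, and the race is our replacement. High undecidability and noncomputable solutions are
known for tilings~\cite{Har86,Mye74}, and Simpson~\cite{Sim14} determined the Medvedev degrees of two-dimensional subshifts of
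finite type. The observation that backward moves of a deterministic machine are harmless goes back to Post~\cite{Pos47}.

\section{Conclusion}

We have shown that, for deterministic processes without a global clock and $N/2+1\le t\le N-2$ crashes, finite tasks under
partial synchrony realize all $\Pi^0_2$ classes up to uniform Turing reductions. The hardness lies in the tasks themselves,
so no choice of algorithm avoids it. In this range, no effective verification method is complete, and no deadline after GST
that depends only on $\Delta$ and $\Phi$ captures liveness for all solvable tasks. With a correct majority, by contrast, every
solvable task is solved by one generic algorithm on top of the Chandra--Toueg failure detector.

Our construction needs two disjoint groups of $N-t+1$ processes. We do not know the exact complexity for $t=N/2$ and
$t=(N+1)/2$ with $t\le N-2$, where such groups do not exist. It also remains open whether similar results hold for colorless
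tasks, for Byzantine faults, or for processes with synchronized clocks.

\end{document}
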